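# Reversible Classical Abstractions of Quantum Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum model is explained by a classical one when each quantum wire can be read as a classical variable in such a way that each gate becomes a classical mechanism. We ask which unitary gates can be explained like this. We consider exact abstractions of finite-dimensional gates to finite classical models, given by one linear read-out per wire. We assume they are *reversible*, meaning that the inverse gate is abstracted too. This is automatic when inputs and outputs carry the same read-outs.

Our main theorem concerns *lossless* read-outs, which are linear isomorphisms and need not be positive. A gate has a reversible lossless abstraction if and only if, up to unitaries on single wires, it is the tensor product of an odd-dimensional Clifford gate and a rewiring of subsystems. No phase space or symmetry is assumed. This determines the reversible gates that can occur in a noncontextual subtheory of quantum theory whose states and effects span. In particular, no entangling gate on qubits can occur.

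For arbitrary linear read-outs, a reversibly abstracted gate acts on the observed algebras by classically controlled restrictions of Clifford gates. When the read-outs are measurements, as in the definition of Lorenz and Tull, these restrictions are rewirings.

## 1 Introduction

Some quantum circuits are classical circuits in disguise. A Toffoli gate permutes the outcomes of basis measurements. A swap moves any description of a system along with that system. Less obviously, a Clifford gate in odd dimension permutes the points of a discrete phase space, although it may create entanglement [Gro06]. In each case the quantum gate has a classical counterpart, and the correspondence survives when gates are wired into circuits.

Lorenz and Tull [LT26] make such correspondences precise as *component-level abstractions*: natural transformations from a low-level compositional model to a high-level one. They propose abstraction to classical models as a route to explainable quantum AI, and ask whether its constraints destroy the coherence that made the quantum model worth using.

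**A question about gates.** At the component level, this becomes a classification problem: which unitary gates have a classical counterpart at all? We allow the abstraction map on each wire to be any normalised linear read-out. This includes the measurements used in [LT26], as well as lists of expectation values and all finite quasiprobability representations. The read-outs may differ from wire to wire and are not given in advance. Our main result, up to unitaries on single wires, is the following.

> **A gate has a reversible lossless classical abstraction exactly when it is an odd Clifford gate alongside a rewiring.**

All of our results concern exact, reversible abstractions between finite-dimensional wires and finite sets. They are as follows.

- *Lossless read-outs:* We prove the statement above for any number of wires of any dimensions (Theorem 7). It also applies to classical models of the least possible size which merely agree on input-output queries, provided preparations and effects span (Proposition 8).
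- *Noncontextual theories:* We classify the reversible gates of noncontextual quantum subtheories whose states and effects span (Corollary 9).
- *One interaction forces the Wigner function:* If a losslessly abstracted gate sends no non-scalar observable of some input to a single output, that input's read-out must be the discrete Wigner function (Corollary 10).
- *Arbitrary read-outs:* On the algebras generated by the read-outs, a gate is a classically controlled restriction of Clifford gates. For informationally complete read-outs we obtain an equivalence (Theorem 13).
- *Measurements:* For positive read-outs, only sharp classical variables can be processed. Everything else that is observed is moved between wires (Theorem 15).

**Related work.** Most earlier results fix either a family of representations or a gate set. Gross [Gro06], building on [Woo87], showed that the unitaries preserving non-negativity of his Wigner function are Clifford. Results for other fixed families of representations appear in [CGG+06, BS25]. Conversely, the Wigner function has been recovered from Clifford covariance [Gro06], from a doubly transitive symmetry group [Zhu16], and from noncontextuality of the stabiliser subtheory [SDSP22] (see also [BH26]).

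The closest work is that of Schmid, Du, Selby and Pusey [SDSP22]. They prove that stabiliser subtheories have a unique noncontextual model in odd dimension and none in even dimension. They start from the Weyl operators and the Clifford group. We start from a single unknown gate and an unknown representation, and derive the Weyl operators, the Clifford property and the oddness. Their theorem also covers single systems, on whose gates ours places no constraint.

Wallman and Bartlett [WB12] classified the non-negative subtheories of one qubit that are built from orthonormal bases and have a non-trivial unitary symmetry. One motivation was to find new simulable subtheories of many systems. Theorems 7 and 13 determine which gates can be found this way using finite product representations. Catani [Cat20] raised the question of whether noncontextual models must be Wigner representations, and Corollary 10 gives a positive answer under a hypothesis on interaction. We take the link between noncontextuality and quasiprobability from [Spe08, FE08, SSPS24].

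Two ingredients are adapted from elsewhere. Lemma 18 is a metric version of the refinement theorems for products of connected graphs and relational structures [Sab60, CJT64]. The doubled read-out in Example 3 is in the spirit of Leonhardt [Leo95]. Theorem 15 is reminiscent of the finding in [RSA17] that reversible interactions in theories without entanglement are classically controlled.

### 1.1 Overview

**Gates and read-outs.** Sections 2 and 3 give the definitions. They reduce reversible abstraction to the condition that a gate permutes a finite set of product operators, up to scalars.

**Classification.** Section 4 treats lossless read-outs, and Section 5 treats general and positive ones. We discuss limitations in Section 6.

**The method.** The common core of the proofs is in Appendix A. The supports of the permuted operators form a metric space with two product decompositions, and these have a common refinement. It follows that the "quotient" of two read-out operators on one input evolves into a product over the outputs. Interchanging one output between two runs of the gate then shows that each factor of this product acts on the other inputs by unitaries. Hermiticity forces these unitaries to commute up to phases, which produces the Weyl operators.

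## 2 Read-outs and gates

All Hilbert spaces are finite-dimensional and all outcome sets are finite. We write $L(H)$ for the operators on $H$, $\mathbb T$ for the group of phases, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $\propto$ for equality up to a non-zero scalar.

**Definition 1 (Read-out).** A *read-out* $\tau\colon H\to X$ is a map $\tau(\rho)(x)=\operatorname{tr}(F_x\rho)$, where the *effects* $(F_x)_{x\in X}$ are Hermitian and sum to $1$. It is:

- *physical* if every $F_x$ is positive;
- *epic* if the $F_x$ are linearly independent;
- *complete* if the $F_x$ span $L(H)$;
- *lossless* if it is epic and complete.

The quantum-to-classical abstraction maps of [LT26] are the physical epic read-outs.

A *gate* is a unitary $U\colon H_1\otimes\dots\otimes H_n\to K_1\otimes\dots\otimes K_m$. A group $V$ of unitaries containing $\mathbb T$ is *phase-abelian* if its elements commute up to phases. An operator $T$ is *homogeneous* for $V$, of *degree* $\chi$, if $uTu^\dagger=\chi(u)T$ for all $u\in V$.

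**Definition 2 (Clifford gates and rewirings).** A *Weyl group* on $H$ is an irreducible phase-abelian group. A gate $U$ is:

- *Clifford* if there are Weyl groups $V_i$ on $H_i$ and $V'_j$ on $K_j$ with $U(\bigotimes_iV_i)U^\dagger=\bigotimes_jV'_j$;
- *odd* if all its wires have odd dimension;
- a *rewiring* if there are factorisations $H_i\cong\bigotimes_jW_{ij}$ and $K_j\cong\bigotimes_iW_{ij}$ under which $U$ reorders the factors.

These notions are invariant under unitaries on single wires, and every rewiring is Clifford. By the finite Stone–von Neumann theorem, any Weyl group is unitarily equivalent to the group generated by phases, translations and characters on $\mathbb C[G]$, for some finite abelian group $G$. Modulo phases, its elements form an orthogonal basis of $L(H)$.

**Example 3 (Wigner read-outs).** Let $V$ be a Weyl group in dimension $d$. A *reflection* is a Hermitian unitary $A$ with $uAu\propto A$ for all $u\in V$. The parity operator $\Pi|g\rangle=|-g\rangle$ is one.

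The operators $v\Pi$, for $v\in V/\mathbb T$, form an orthogonal basis of joint eigenvectors of the maps $T\mapsto uTu$, with distinct joint eigenvalues. So every joint eigenvector is a multiple of some $v\Pi$. As $(v\Pi)^2$ is a scalar, there are $2d^2$ reflections, in pairs $\pm A$. The reflections of a product of Weyl groups are the products of reflections.

For odd $d$ we have $\operatorname{tr}\Pi=1$, and $v\Pi\propto w\Pi w^\dagger$ where $w^2\propto v$. Hence one reflection in each pair has trace one. The effects $A/d$, over these $A$, form the lossless *Wigner read-out*.

For any $d$, the effects $\frac12(1+\operatorname{tr}A/d)\,A$, over all reflections, form a complete *doubled read-out*.

## 3 Reversible abstraction

Fix a gate $U$ with read-outs $\tau_i\colon H_i\to X_i$ and $\tau'_j\colon K_j\to Y_j$. For tuples $x,y$, write $F_x$ and $G_y$ for the corresponding tensor products of input and output effects.

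**Definition 4 (Classical abstraction).** The read-outs form a *classical abstraction* of $U$ if there is a stochastic matrix $c$ with
$$
\Big(\bigotimes_j\tau'_j\Big)\circ\mathrm{Ad}_U=c\circ\Big(\bigotimes_i\tau_i\Big),
\qquad\text{that is,}\qquad
U^\dagger G_yU=\sum_xc(y\mid x)F_x. \tag{1}
$$
The abstraction is *reversible* if the same read-outs also form a classical abstraction of $U^\dagger$.

Equation (1) is the naturality condition of [LT26] for one component. If it holds for every component of a model, it holds for every circuit built from them. A block of wires aligned with one high-level variable is treated here as one wire.

A *ray* is the set of positive multiples of a non-zero operator.

**Lemma 5.** *The following are equivalent.*

1. *The read-outs form a reversible abstraction of $U$.*
2. *They form a classical abstraction of $U$, and $\sum_x\|F_x\|=\sum_y\|G_y\|$.*
3. *On every ray, the $F_x$ lying on it have the same sum as the $U^\dagger G_yU$ lying on it.*

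*Proof.* Identify the input and output spaces through $U$. By (1) and the triangle inequality, $\sum_y\|G_y\|\le\sum_x\|F_x\|$. So 1 implies 2.

Equality forces all non-zero terms $c(y\mid x)F_x$ to lie on the ray of $G_y$. Summing (1) over the $y$ on a ray gives 3.

Given 3, for $F_x\neq0$ let $c(y\mid x)$ be proportional to $\|G_y\|$ when $G_y$ is on the ray of $F_x$, and zero otherwise. For $F_x=0$ choose any distribution. Then (1) holds, and the argument for $U^\dagger$ is symmetric. ∎

In particular, reversibility is automatic when inputs and outputs carry the same read-outs, as in a model with one wire type. For epic read-outs, it says precisely that $c$ is a bijection.

**Remark 6.** Some such hypothesis is needed, since every gate is abstracted by output read-outs with a single outcome.

## 4 Lossless abstraction

We can now state our main result.

**Theorem 7.** *A gate $U$ has a reversible classical abstraction with lossless read-outs if and only if there are factorisations*
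$$
H_i\cong H_i^\flat\otimes\bigotimes_jW_{ij},\qquad K_j\cong K_j^\flat\otimes\bigotimes_iW_{ij}
$$
*under which $U$ is the tensor product of an odd Clifford gate $\bigotimes_iH_i^\flat\to\bigotimes_jK_j^\flat$ and the rewiring of the $W_{ij}$.*

*Proof.* A Clifford gate maps trace-one reflections bijectively to trace-one reflections. So for sufficiency we use Wigner read-outs on the $H_i^\flat$ and $K_j^\flat$, tensored with any lossless read-out on each $W_{ij}$. Necessity is proved in Appendix A.2. ∎

On qubits, only one-qubit gates and permutations of wires remain.

### 4.1 Queries and noncontextuality

Lossless read-outs need not be postulated. They arise whenever a classical model is as small as the statistics allow.

**Proposition 8.** *Consider a quantum model whose preparations and measurement effects each span $L(H)$, on every wire type $H$. Suppose a classical model with the same components has at most $(\dim H)^2$ values for each wire type. Suppose the models agree on all prepare-and-measure queries, and on all queries which prepare each input of one gate and measure each output. Then there are lossless read-outs for which (1) holds for every gate and its classical counterpart.*

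*Proof.* On a wire of dimension $d$, the matrix of probabilities $\operatorname{tr}(E\rho)$ has rank $d^2$ and factors through $\mathbb R^X$. So $|X|=d^2$, and the classical distributions and response functions both span.

It follows that a linear relation holds among the quantum states exactly when it holds among their distributions. Sending each state to its distribution therefore extends to a linear bijection $\tau$, which preserves normalisation. The one-gate queries say that the two sides of (1) agree between spanning sets of states and effects. ∎

They also arise from noncontextuality. A subtheory of quantum theory is *full-dimensional* if its states and its effects span $L(H)$ on each system. We use the structure theorem of [SSPS24], in the form stated in [SDSP22]. It says that a noncontextual, diagram-preserving ontological model of a full-dimensional subtheory amounts to a lossless read-out on each system, with products on composite systems, in which every process is represented non-negatively.

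**Corollary 9.** *Let $U$ be a gate in a full-dimensional subtheory with a noncontextual model. Suppose that $U^\dagger$ is also in the subtheory, or that $U$ has the same systems as inputs and outputs. Then $U$ has the form in Theorem 7. Conversely, every gate of that form occurs with its inverse in such a subtheory, its wires being regarded as distinct systems.*

*Proof.* The first claim follows from the structure theorem, Lemma 5 and Theorem 7.

For the converse, use the read-outs from the proof of Theorem 7, with a physical lossless one on each $W_{ij}$. All their effects have positive trace. So all states near the maximally mixed state, and all effects near $\frac12 1$, are represented non-negatively. Together with $U$ and $U^\dagger$, these generate the required subtheory. ∎

Thus any entangling gate from qubits to the same qubits makes a full-dimensional subtheory contextual, however noisy its states and measurements are.

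### 4.2 Recovering the Wigner function

**Corollary 10.** *Let $U$ have a reversible lossless abstraction. Suppose that $\mathrm{Ad}_U$ sends no non-scalar operator on $H_i$ to an operator on a single output. Then $\dim H_i$ is odd, and $\tau_i$ is the Wigner read-out of a Weyl group $V$, up to relabelling outcomes. Moreover, every gate abstracted with $\tau_i$ on all its wires is Clifford for this same $V$.*

*Proof.* Appendix A.2. ∎

An example of such a gate is $|a,b\rangle\mapsto|a+b,a-b\rangle$ in odd dimension.

## 5 General abstraction

A general read-out can forget quantum information, which makes room for classical logic.

**Definition 11 (Sectors).** Join two non-zero effects of a read-out when their product is non-zero. The connected components are its *sectors*. Different sectors have orthogonal supports, so the effects in a sector $s$ sum to the projection onto a subspace $H^s$. The *observed algebra* $M^s\subseteq L(H^s)$ is the algebra they generate.

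The sector label is a sharp classical variable.

**Definition 12 (Sub-Clifford).** A $*$-isomorphism $\theta\colon\bigotimes_iM_i\to\bigotimes_jN_j$ of finite-dimensional $C^*$-algebras is *sub-Clifford* if there are a Clifford gate $C\colon\bigotimes_i\tilde H_i\to\bigotimes_j\tilde K_j$ and injective, not necessarily unital, $*$-homomorphisms $\iota_i\colon M_i\to L(\tilde H_i)$ and $\iota'_j\colon N_j\to L(\tilde K_j)$ with
$$
\mathrm{Ad}_C\circ\bigotimes_i\iota_i=\Big(\bigotimes_j\iota'_j\Big)\circ\theta .
$$
A gate $U$ is sub-Clifford if $\mathrm{Ad}_U$ is.

**Theorem 13.**

1. *Suppose $U$ has a reversible classical abstraction. Then there is a bijection $s\mapsto t$ from tuples of input sectors to tuples of output sectors such that $U$ maps $\bigotimes_iH_i^{s_i}$ onto $\bigotimes_jK_j^{t_j}$. For each $s$, the gate induces a sub-Clifford isomorphism $\bigotimes_iM_i^{s_i}\to\bigotimes_jN_j^{t_j}$ of observed algebras.*
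2. *A gate has a reversible classical abstraction with complete read-outs if and only if it is sub-Clifford.*

*Proof.* Appendix A.3. ∎

Part 2 limits classical simulation by sampling quasiprobabilities [VFGE12, ME12, PWB15]. Fix any finite real representation on each wire, overcomplete or not. Every gate on these wires that is represented without negativity is sub-Clifford.

**Example 14.** The two-qubit controlled phase by $2\pi/k$, with $k\ge2$, is a restriction of the Clifford gate $|a,b\rangle\mapsto e^{2\pi iab/k}|a,b\rangle$. So it has a reversible complete abstraction, but no reversible lossless one.

The Toffoli gate is reversibly abstracted by basis measurements, but is not sub-Clifford. If it were, Proposition 20 below would show that the operators on each input are spanned by ones which evolve into products. Under the locally equivalent gate CCZ, an operator $a$ on the first qubit becomes $a\otimes(1-p)+\sigma_za\sigma_z\otimes p$, where $p=|11\rangle\langle11|$. This is a threefold product only when $a$ is diagonal.

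### 5.1 Physical read-outs

For the abstraction maps of [LT26], the Clifford interaction disappears.

**Theorem 15.** *Suppose $U$ has a reversible abstraction with physical read-outs. Fix corresponding tuples of sectors, identify their spaces through $U$, and let $M_i,N_j$ be the observed algebras. Then*
$$
M_i=\bigotimes_j(M_i\cap N_j),\qquad N_j=\bigotimes_i(M_i\cap N_j).
$$
*In particular, a gate has a reversible abstraction with complete physical read-outs if and only if it is a rewiring.*

*Proof.* Appendix A.4. ∎

**Corollary 16.** *Let a set of qubit gates be abstracted by one physical read-out on all wires, having at least one non-scalar effect. Then either every gate is a product of one-qubit gates and a wire permutation, or there is one qubit basis in which every gate is a permutation matrix with phases.*

*Proof.* If the effects generate $L(\mathbb C^2)$, there is a single sector and Theorem 15 applies. Otherwise they generate a diagonal algebra, and by Lemma 5 each gate normalises its tensor power. ∎

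## 6 Discussion

**Coherence.** For exact reversible abstraction at the component level, the concern raised in [LT26] is justified. With measurements as abstraction maps, the observed part of each gate is reversible classical logic controlling a rewiring. Read-outs given by expectation values do permit coherent interaction, but only of Clifford type.

**Gate sets.** Our theorems classify individual gates. Outside the situation of Corollary 10, we do not claim that the Weyl groups can be chosen uniformly across a gate set. When there are several sectors, Theorem 13 gives only a necessary condition.

**Larger classical models.** A classical model with more than $d^2$ values per wire may reproduce all circuit statistics without arising from any linear read-out. Such models are not covered here. Nor are abstractions that hold only for selected queries on one fixed circuit.

**Approximate and continuous versions.** It would be useful to know whether a small error in (1) forces a gate to be close to the forms above, with bounds independent of dimension. One may also ask whether Gaussian gates play the role of Clifford gates for continuous systems.

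## A Proofs

### A.1 Frames with two product decompositions

A *frame* on $H$ will mean a finite set $\mathcal F$ of non-zero, pairwise non-proportional Hermitian operators, whose span contains $1$, and which is connected under the relation $F\tilde F\ne0$. Write $M(\mathcal F)$ for the algebra it generates. The *support* of $F$ is the projection onto its range, and $F^+$ is the inverse of $F$ on its support, extended by zero.

A *link* is a non-zero operator $F\tilde F^+$ with $F,\tilde F\in\mathcal F$. The span of the links contains each $\tilde F^+$, and $\tilde F$ is a polynomial in $\tilde F^+$ without constant term. So the links generate $M(\mathcal F)$ as an algebra.

We will often use the following consequence of connectedness. If $T$ commutes with all supports and acts as a scalar on each, then $T$ is a scalar.

Define
$$
Z(\mathcal F)=\{u\in M(\mathcal F)\text{ unitary}:\ \text{for each }F\in\mathcal F\text{ there is }\hat F\in\mathcal F\text{ with }uF\propto\hat F\}.
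$$

**Lemma 17.** *$Z(\mathcal F)$ is a phase-abelian group, and $Z(\mathcal F)/\mathbb T$ acts faithfully on $\mathcal F$. Each $u\in Z(\mathcal F)$ commutes with all supports and satisfies $uFu=\eta_u(F)F$ for phases $\eta_u(F)$. Every link is homogeneous.*

*Proof.* Each $u$ permutes the finitely many lines $\mathbb CF$, so $Z(\mathcal F)$ is a group. If $uF=\kappa\hat F$, then taking adjoints gives $Fu^\dagger=\bar\kappa\hat F$. Hence $uFu=\eta_u(F)F$ with $\eta_u(F)=\kappa/\bar\kappa$. It follows that $uF^2u^\dagger=F^2$, so $u$ commutes with the supports, and that
$$
uF\tilde F^+u^\dagger=\eta_u(F)\overline{\eta_u(\tilde F)}\,F\tilde F^+.
$$
If $u$ fixes every line, it is a scalar on each support, and so a scalar.

Finally let $u,v\in Z(\mathcal F)$, and let $p$ be the support of $F$. Then $vp=vFF^+$ is a multiple of a link, so it is homogeneous. Thus $v^\dagger uvu^\dagger$ is a scalar on each support, and so a scalar. ∎

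For the rest of this subsection we assume the following.

> **(★)** We have $\mathcal H=\bigotimes_iH_i=\bigotimes_jK_j$, with frames $\mathcal F_i$ on $H_i$ and $\mathcal G_j$ on $K_j$. The products $\bigotimes_iF_i$ coincide, up to non-zero scalars, with the products $\bigotimes_jG_j$.

Put $M_i=M(\mathcal F_i)$, $N_j=M(\mathcal G_j)$, $Z_i=Z(\mathcal F_i)$ and $Z'_j=Z(\mathcal G_j)$, all acting on $\mathcal H$. Then $M:=\bigotimes_iM_i=\bigotimes_jN_j$. An *input product* or *output product* is a non-zero elementary tensor for the respective decomposition. If such a product lies in $M$, its factors lie in the $M_i$ or the $N_j$, respectively.

Let $P_i$ and $Q_j$ be the sets of supports of $\mathcal F_i$ and $\mathcal G_j$. Taking tensor products identifies $\prod_iP_i$ and $\prod_jQ_j$ with one set $P$ of projections on $\mathcal H$. For non-zero projections define
$$
\ell(p,p')=-\log\frac{\operatorname{tr}(pp')}{\sqrt{\operatorname{tr}p\,\operatorname{tr}p'}}\in[0,\infty].
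$$
This vanishes exactly when $p=p'$, and it is additive over tensor products. Minimising the total $\ell$-length of chains gives metrics on $P$, $P_i$ and $Q_j$, which are finite by connectedness. The metric $\delta$ on $P$ is the sum of the coordinate metrics, in both coordinate systems.

Say that $s$ is *between* $s'$ and $s''$ if $\delta(s',s)+\delta(s,s'')=\delta(s',s'')$. This holds exactly when it holds in each coordinate, in either system. A set is *convex* if it contains every point between two of its points.

A point obtained by mixing the coordinates of two points lies between them. Hence the non-empty convex subsets of $P$ are precisely the boxes with non-empty convex sides, in either coordinate system.

**Lemma 18.** *For each $p\in P_i$ there are projections $r_j(p)\in M_i\cap N_j$ with $p=\prod_jr_j(p)$. Moreover, given $p^1,\dots,p^m\in P_i$, there is $p\in P_i$ with $r_j(p)=r_j(p^j)$ for all $j$.*

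*Proof.* The set $S(p)\subseteq P$ of points with $i$-th input coordinate $p$ is convex. So $S(p)=\prod_jD_j(p)$ for convex sets $D_j(p)\subseteq Q_j$.

Let $S_j(p)$ be the set of points whose $j$-th output coordinate lies in $D_j(p)$. It is convex, hence a box in the input coordinates. It contains $S(p)$, so membership depends only on the $i$-th input coordinate.

Let $r_j(p)$ be the join of the projections in $S_j(p)$. The supports of any frame have join $1$, so the two descriptions of $S_j(p)$ give $r_j(p)\in N_j$ and $r_j(p)\in M_i$. Taking the join over $S(p)$ gives $p=\prod_jr_j(p)$.

Now choose a point in $\bigcap_jS_j(p^j)$, and let $p$ be its $i$-th input coordinate. Then $S(p)\subseteq S_j(p^j)$, so $D_j(p)\subseteq D_j(p^j)$ for all $j$.

Apply this first with each $p^j$ minimising $|D_j|$. It gives a single $p$ minimising every $|D_j|$. But $\prod_j|D_j(p)|=|S(p)|$ does not depend on $p$, so each $|D_j|$ is constant. The inclusions are therefore always equalities. ∎

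A *cover* of a Hilbert space is a finite set of non-zero projections with invertible sum, connected under the relation $\rho\rho'\neq0$.

**Lemma 19 (Gluing).** *Let $\mathcal R_j$ be a cover of $K_j$ for each $j$. Suppose $T$ commutes with all their members, and $Tw\ne0$ for each non-zero product $w$ of members. If $T\rho_1\cdots\rho_m$ is an output product for all choices $\rho_j\in\mathcal R_j$, then so is $T$. The same holds for inputs.*

*Proof.* Fix $\rho_2,\dots,\rho_m$ and put $T'=T\rho_2\cdots\rho_m$. For $\rho\in\mathcal R_1$ write $T'\rho=t_\rho\otimes S_\rho$, with $t_\rho$ on $K_1$ and $S_\rho$ a product on the other outputs. If $\rho\rho'\ne0$, then
$$
t_\rho\rho'\otimes S_\rho=T'\rho\rho'=\rho t_{\rho'}\otimes S_{\rho'}\neq0,
$$
so $S_\rho\propto S_{\rho'}$. By connectedness $T'\sum_\rho\rho$ is a product, and hence so is $T'$. Remove $\rho_2,\dots,\rho_m$ in turn in the same way. ∎

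The next result is the core of the paper.

**Proposition 20.** *Assume (★).*

1. *The groups $\prod_iZ_i$ and $\prod_jZ'_j$ are equal. Call this group $Z$.*
2. *Every link $a$ on $H_i$ is an output product $a=\prod_ja_j$, with $a_j\in N_j$.*
3. *Each $a_j$ has the form $b_jt_j$, with $b_j\in M_i$ and a "tail" $t_j\in\prod_{k\ne i}Z_k$. Both $a_j$ and $b_j$ are homogeneous for $Z$.*

*Proof.* Fix $i$. Throughout, $E=\bigotimes_{k\ne i}F_k$ denotes a product of frame elements on the other inputs, with support $e=\bigotimes_{k\ne i}p_k$. Put $r_j(e)=\prod_{k\ne i}r_j(p_k)$.

*Part 1.* Let $u\in Z_i$. It commutes with all members of $P$, and so with those of each $Q_j$, which are joins of members of $P$. If $s\in P$ is the support of $F\otimes E$, then $us\propto(\hat F\otimes E)(F\otimes E)^+$, which is an output product by (★).

Lemma 19, with the covers $Q_j$, gives $u=\bigotimes_ju_j$ for unitaries $u_j\in N_j$. Left multiplication by $u$ permutes the lines of the products $\bigotimes_jG_j$, so $u_j\in Z'_j$. The reverse inclusion is symmetric.

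*Part 2.* Let $a=F\tilde F^+$. For each $E$, the operator $ae=(F\otimes E)(\tilde F\otimes E)^+$ is an output product.

Since $r_j(e)\ge e$, the projections $r_j(e)$ form a cover $\mathcal R_j$ of $K_j$. By Lemma 18, every product $\rho_1\cdots\rho_m$ with $\rho_j\in\mathcal R_j$ equals some $e$. These projections all act on the inputs other than $i$. So they commute with $a$, and no non-zero product of them annihilates $a$. Lemma 19 now applies.

By symmetry, every link on an output is an input product.

*Part 3.* Fix $j$. For each $E$ write $F\otimes E\propto\bigotimes_lG_l$ and $\tilde F\otimes E\propto\bigotimes_l\tilde G_l$. Comparing the $j$-th factors of $ae$ gives
$$
a_jr_j(e)\propto G_j\tilde G_j^+. \tag{2}
$$
The right side is a link on $K_j$, hence an input product.

Apply Lemma 19 to $a_j$, with the covers $\{r_j(p):p\in P_k\}$ of $H_k$ for $k\ne i$, and $\{1\}$ of $H_i$. These projections lie in $N_j$, so $a_j$ inherits the commutation and non-vanishing hypotheses from $a$. We obtain
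$$
a_j=b_j\otimes\bigotimes_{k\ne i}u_k,\qquad b_j\in M_i,\quad u_k\in M_k.
$$
For $p\in P_k$, the operator $a_j$ commutes with every $r_l(p)$. So $u_k$ commutes with $p$.

*The $u_k$ permute the frames.* Interchange the $j$-th output of the two products above. By (★),
$$
G_j\otimes\bigotimes_{l\ne j}\tilde G_l\ \propto\ \hat F\otimes\bigotimes_{k\neq i}\hat F_k
$$
for some frame elements. The support of this operator lies between those of $F\otimes E$ and $\tilde F\otimes E$, so each $\hat F_k$ has support $p_k$. Let $\tilde p$ be the support of $\tilde F$. By (2),
$$
a_j(\tilde F\otimes E)\ \propto\ G_j\tilde G_j^+\tilde G_j\otimes\bigotimes_{l\ne j}\tilde G_l\ \propto\ \hat F\tilde p\otimes\bigotimes_{k\ne i}\hat F_k,
$$
and this is non-zero. Thus $u_kF_k\propto\hat F_k$.

As $F_k$ was arbitrary, the range of $u_k$ contains every support. So $u_k$ is invertible and permutes the lines of $\mathcal F_k$. Some power of $u_k$ fixes every line, and is therefore a scalar.

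*The $u_k$ are multiples of unitaries.* Write $u=u_k$, and let $a'$ be a link on $H_k$. The output product $a$ commutes with the output products $a'$ and $a'^\dagger$, and its products with them are non-zero. So their $j$-th factors commute up to scalars. This gives
$$
ua'=\lambda a'u,\qquad ua'^\dagger=\mu a'^\dagger u.
$$
Both $\lambda$ and $\mu$ are roots of unity, because a power of $u$ is a scalar. Taking the adjoint of the second equation, we get $u^\dagger u\,a'=\lambda\mu\,a'u^\dagger u$. Conjugation by a positive invertible operator has positive eigenvalues, so $\lambda\mu=1$.

Hence $u^\dagger u$ commutes with $M_k$, and in particular with $u$. So $u$ is normal and has a scalar power, which makes it a multiple of a unitary. Absorbing the scalar into $b_j$ gives $u_k\in Z_k$.

Finally, $a$ is homogeneous for $Z$ by Lemma 17. Part 1 then shows that each $a_j$ is homogeneous, and so is $b_j=a_jt_j^{-1}$. ∎

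### A.2 Lossless read-outs

**Lemma 21.** *Let $\mathcal F=\{A_x\}$ be a basis of $L(H)$ consisting of Hermitian operators of trace one. Then $\mathcal F$ is a frame, $Z(\mathcal F)/\mathbb T$ has odd order, and every non-scalar element of $Z(\mathcal F)$ has trace zero.*

*Proof.* A disconnected set would span only block-diagonal operators, so $\mathcal F$ is a frame.

Let $u\in Z(\mathcal F)$ have scalar square. Taking traces in $uA_xu=\eta_u(A_x)A_x$ shows that every $\eta_u(A_x)$ equals this scalar. So $u$ commutes with every $A_x$ and is a scalar. Thus the order is odd.

For $w\in Z(\mathcal F)$ we have $wA_xw^\dagger=\eta_w(A_x)^{-1}w^2A_x$. This is a multiple of a basis element and has trace one. So for some permutation $\sigma$,
$$
wA_xw^\dagger=A_{\sigma(x)},\qquad w^2A_x=\eta_w(A_x)A_{\sigma(x)}.
$$
Take the traces of these two linear maps on $L(H)$. With $d=\dim H$, we find
$$
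d\,|\operatorname{tr}w^2|\ \le\ |\mathrm{Fix}(\sigma)|\ =\ |\operatorname{tr}w|^2 .
$$
So $\varphi(w)=|\operatorname{tr}w|/d$ satisfies $\varphi(w^2)\le\varphi(w)^2$. By oddness, $w^{2^k}\propto w$ for some $k\ge1$, giving $\varphi(w)\le\varphi(w)^{2^k}$. If $w$ is not a scalar then $\varphi(w)<1$, and so $\varphi(w)=0$. ∎

*Proof of necessity in Theorem 7.* Identify the input and output spaces through $U$. By Lemma 5, the product effects on the inputs equal those on the outputs. Hence the same holds for the dual bases under the trace pairing. The dual basis on each wire is Hermitian, and its elements have trace one because the effects sum to $1$. Taking these bases as frames, (★) holds with $M_i=L(H_i)$ and $N_j=L(K_j)$.

Let $R_i$ be the centre of $Z_i$, and let $M_i^0$ be the commutant of $Z_i$ in $M_i$. We use standard facts on projective representations of finite abelian groups [Kar85]. The twisted group algebra of $Z_i$ has centre spanned by $R_i$, and has $|R_i/\mathbb T|$ irreducible representations, all of dimension $|Z_i/R_i|^{1/2}$.

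By Lemma 21, the character of $H_i$ is proportional to that of the twisted regular representation. So all these irreducibles occur with the same multiplicity. Therefore all simple summands of $M_i^0$ have the same size, and its centre is $\operatorname{span}R_i$.

*Step 1: splitting off the wires.* Non-zero products of links on $H_i$ are homogeneous output products, and they span $M_i$. Those of trivial degree therefore span $M_i^0$.

Let $a=\prod_ja_j$ be one of trivial degree, and let $a'$ be a link on another input. By Proposition 20(3), $a$ commutes with $a'_j$. Hence $a_j$ commutes with $a'_j$, and so with $a'$. Thus $a_j$ commutes with all operators on the other inputs, and lies in $M_i$. It also commutes with $Z$, since $a$ commutes with $Z'_j$. Consequently
$$
M_i^0=\bigotimes_j\mathcal A_{ij},\qquad \mathcal A_{ij}:=M_i^0\cap N_j. \tag{3}
$$

It follows that the simple summands of each $\mathcal A_{ij}$ have equal size. So $\mathcal A_{ij}=\mathcal C_{ij}\otimes L(W_{ij})$, where $\mathcal C_{ij}$ is its centre. The algebras $L(W_{ij})\subseteq M_i\cap N_j$ commute with one another and with $Z$. Splitting them off writes $U$ as the tensor product of a rewiring and a gate $U^\flat\colon\bigotimes_iH_i^\flat\to\bigotimes_jK_j^\flat$.

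The group $Z_i$ acts on $H_i^\flat$ with commutant $\operatorname{span}R_i$. So $\dim H_i^\flat=|R_i/\mathbb T|\,|Z_i/R_i|^{1/2}$, and $U^\flat$ is odd. It remains to show that it is Clifford.

*Step 2: unitary output products of every degree.* Fix $i$ and a character $\chi$ of $Z_i/\mathbb T$. By Lemma 21, the representation of $Z_i$ on $H_i^\flat$ has the same character as its twist by $\chi$. So there is a unitary $v\in L(H_i^\flat)$ of degree $\chi$.

For each $j$, consider the following operators in $N_j$:

- the elements of $Z'_j$;
- the elements of all the algebras $L(W_{kj})$;
- the factors $a'_j$ of links $a'$ on inputs other than $i$.

Conjugation by $v$ multiplies each of these by a phase, and fixes those of the second kind. So this family and its rephased version are unitarily equivalent on $\mathcal H$, which is a multiple of $K_j$. Two finite-dimensional $*$-representations are equivalent if equal multiples of them are. Hence some unitary $w_j\in N_j$ acts on the family exactly as $v$ does.

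In particular $w_j\in L(K_j^\flat)$. The product $\prod_jw_j$ commutes with all links on the other inputs. So it lies in $L(H_i^\flat)$, and it has degree $\chi$.

*Step 3: making them commute up to phases.* Still fixing $i$, choose generators $\chi_1,\dots,\chi_r$ of the character group of $Z_i/\mathbb T$. Let $w_{j,1},\dots,w_{j,r}$ be the corresponding unitaries from Step 2.

For fixed $j$, their group commutators lie in $N_j$ and commute with the other inputs, with $Z$ and with the wire algebras. So the commutators lie in $\mathcal C_{ij}$.

Conjugation by $w_{j,k}$ preserves the algebras of the other inputs, and hence $M_i$. It also preserves $N_j$ and $Z$. So it preserves $\mathcal A_{ij}$ and $\mathcal C_{ij}$, and we get an action of $\mathbb Z^r$ on $\mathcal C_{ij}$.

An element fixed by this action commutes with $M_i^0$ and with each $\prod_lw_{l,k}$. These generate $M_i$, so the element is a scalar. The action on the minimal projections of $\mathcal C_{ij}$ is therefore transitive, with a stabiliser $\Lambda$ of finite index.

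The map $(n_k)\mapsto\prod_kw_{j,k}^{n_k}$ is multiplicative up to a 2-cocycle with values in the unitary group $\mathrm U(\mathcal C_{ij})$. This module is coinduced from the trivial $\Lambda$-module $\mathbb T$. Shapiro's lemma [Bro82, III.6.2] gives
$$
H^2(\mathbb Z^r,\mathrm U(\mathcal C_{ij}))\cong H^2(\Lambda,\mathbb T),
$$
and under this isomorphism the map from $H^2(\mathbb Z^r,\mathbb T)$ is restriction to $\Lambda$.

For a free abelian group, $H^2(-,\mathbb T)$ is the group of alternating bicharacters. Every such bicharacter on $\Lambda$ extends to $\mathbb Z^r$: choose a basis in which $\Lambda=\bigoplus_kd_k\mathbb Z$, and take roots. So our cocycle is cohomologous to a scalar one.

We may therefore multiply the $w_{j,k}$ by unitaries in $\mathcal C_{ij}$ so that they commute up to phases. This preserves the properties from Step 2, because $\mathcal C_{ij}$ commutes with the family used there.

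*Step 4: the Weyl groups.* Let $V_i$ be generated by $Z_i$ and the products $\prod_jw_{j,k}$. It is phase-abelian. It contains $R_i$ and a unitary of every degree, so it spans $L(H_i^\flat)$. Thus $V_i$ is a Weyl group.

Let $V'_j$ be generated by $Z'_j$ and the unitaries $w_{j,k}$ from all inputs. Those from different inputs are $j$-th factors of commuting unitary output products, so they commute up to phases. Hence $V'_j$ is phase-abelian.

Since $\prod_iV_i\subseteq\prod_jV'_j$, each $V'_j$ is irreducible on $K_j^\flat$. Both products are then Weyl groups on the same space. They have the same order modulo phases, so they are equal, and $U^\flat$ is Clifford. ∎

*Proof of Corollary 10.* The hypothesis makes every $\mathcal A_{ij}$ trivial. By (3), $V:=Z_i$ is irreducible. So it is a Weyl group, and $\dim H_i$ is odd by Lemma 21.

By Lemma 17 and Example 3, the dual basis of $\tau_i$ consists of multiples of reflections. Its elements have trace one, so they are the trace-one reflections, and $\tau_i$ is the Wigner read-out. The last claim follows from Lemma 5 and Proposition 20(1). ∎

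### A.3 General read-outs

*Proof of Theorem 13(1).* Identify the input and output spaces through $U$. By Lemma 5, the non-zero product effects on the two sides occupy the same rays.

Two product effects have non-zero product exactly when all their factors do, and each non-zero effect has non-zero square. So the connected components are the products of sectors. This gives the bijection $s\mapsto t$.

Restrict to one component and keep one effect from each line. Then (★) holds, with $M_i,N_j$ the observed algebras. We now build the Clifford gate.

*Generators.* Let $\Sigma$ be the finite set of pairs $\sigma=(a,j)$, where $a$ is a link on some input $i$. Call $(i,j)$ the *edge* of $\sigma$. Write $\alpha_\sigma=b_\sigma t_\sigma$ for the factor $a_j$ in Proposition 20, and $\chi_\sigma$ for its degree. Put $\nu=|Z/\mathbb T|$.

If $\sigma,\sigma'$ have different edges, then $\alpha_\sigma\alpha_{\sigma'}\neq0$ and
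$$
\alpha_\sigma\alpha_{\sigma'}=\lambda_{\sigma\sigma'}\alpha_{\sigma'}\alpha_\sigma,\qquad
\alpha_\sigma\alpha_{\sigma'}^\dagger=\bar\lambda_{\sigma\sigma'}\alpha_{\sigma'}^\dagger\alpha_\sigma, \tag{4}
$$
where $\lambda_{\sigma\sigma'}^\nu=1$. For different outputs this holds with $\lambda_{\sigma\sigma'}=1$. For different inputs it holds because $b_\sigma$ and $b_{\sigma'}$ are homogeneous and act on different tensor factors. Set $\lambda_{\sigma\sigma'}=1$ when the edges agree.

*The Clifford gate.* Adjoin to $Z$ symbols $g_\sigma$ with relations
$$
g_\sigma^\nu=1,\qquad zg_\sigma z^{-1}=\chi_\sigma(z)g_\sigma,\qquad g_\sigma g_{\sigma'}=\lambda_{\sigma\sigma'}g_{\sigma'}g_\sigma .
$$
The resulting group $\Gamma$ is an iterated semidirect product of $Z$ by cyclic groups, with $\Gamma/\mathbb T=Z/\mathbb T\times\mathbb Z_\nu^\Sigma$.

Let $\Gamma_i$ be generated by $Z_i$ and the $g_\sigma t_\sigma^{-1}$ with input $i$. Let $\Gamma'_j$ be generated by $Z'_j$ and the $g_\sigma$ with output $j$. Distinct $\Gamma_i$ commute, because their generators have the same commutation phases as the corresponding operators in distinct $M_i$. Likewise distinct $\Gamma'_j$ commute. Modulo phases, $\Gamma$ is the direct product of either family.

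So the twisted group algebra $B$ of $\Gamma$, in which $\mathbb T$ is identified with scalars, factorises as $B=\bigotimes_iB_i=\bigotimes_jB'_j$. Regard $B$ as a Hilbert space in which representatives of $\Gamma/\mathbb T$ are orthonormal, acted on by left multiplication.

The left multiplications by $\Gamma$, together with the diagonal operators given by characters of $\Gamma/\mathbb T$, generate a Weyl group. It is a product of Weyl groups in both factorisations. Thus the identity $\bigotimes_iB_i\to\bigotimes_jB'_j$ is Clifford. Let $C$ be its tensor product with the rewiring in which every $W_{ij}$ is a copy of $\mathcal H$, and identify inputs and outputs through $C$.

*The embeddings.* Let $\tilde\alpha_\sigma=g_\sigma\otimes\alpha_\sigma$, where $\alpha_\sigma$ acts on the copy $W_{ij}$ belonging to its edge. Let $Z$ act on $B$ alone.

Define $\tilde M_i$ to be the $*$-algebra generated by $Z_i$ and the $\tilde\alpha_\sigma t_\sigma^{-1}$ with input $i$. Define $\tilde N_j$ to be the $*$-algebra generated by $Z'_j$ and the $\tilde\alpha_\sigma$ with output $j$. These act on input $i$ and output $j$ of $C$, respectively. The two families generate the same algebra
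$$
\tilde M=\bigotimes_i\tilde M_i=\bigotimes_j\tilde N_j.
$$

Number the edges $1,\dots,h$. Each element of $\Gamma$ is uniquely of the form $z\gamma_1\cdots\gamma_h$, with $z\in Z$ and $\gamma_l$ in the abelian group generated by the $g_\sigma$ on edge $l$. So there is a linear map $\Phi\colon B\otimes L(\mathcal H)^{\otimes h}\to L(\mathcal H)$ given by
$$
\Phi(z\gamma_1\cdots\gamma_h\otimes T_1\otimes\dots\otimes T_h)=zT_1\cdots T_h .
$$

The algebra $\tilde M$ is spanned by monomials $z\tilde T_1\cdots\tilde T_h$, where $\tilde T_l$ is a word in the $\tilde\alpha_\sigma,\tilde\alpha_\sigma^\dagger$ on edge $l$. The map $\Phi$ sends such a monomial to the same expression without tildes. Putting a product or adjoint of monomials back into this order uses only homogeneity and (4), which hold with the same phases with or without tildes. Hence $\Phi$ restricts to a $*$-homomorphism $\tilde M\to M$.

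The image of $\tilde M_i$ lies in $M_i$ and contains the $b_\sigma$ with input $i$. For a link $a$ on $H_i$, the operators $a$ and $\prod_jb_j$ both lie in $M_i$, and they differ by a unitary on the other inputs. So they are proportional, and $\Phi(\tilde M_i)=M_i$. The images $\Phi(\tilde N_j)\subseteq N_j$ together generate $M$, so also $\Phi(\tilde N_j)=N_j$.

A surjective $*$-homomorphism of finite-dimensional $C^*$-algebras has a canonical section, namely its inverse on the ideal complementary to its kernel. These sections respect tensor products. Let $\iota_i$ and $\iota'_j$ be the sections of $\Phi$ on $\tilde M_i$ and $\tilde N_j$. Then $\bigotimes_i\iota_i$ and $\bigotimes_j\iota'_j$ both equal the section of $\Phi$ on $\tilde M$, as required. ∎

*Proof of Theorem 13(2).* A complete read-out has one sector, with observed algebra $L(H)$. So necessity follows from part 1.

For sufficiency, first put doubled read-outs on all wires of a Clifford gate $C$ of total dimension $D$. Consider a reflection $A=\bigotimes_iA_i$, and put $x_i=\operatorname{tr}A_i/\dim\tilde H_i$. The input product effects on its ray sum to
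$$
\sum_{\varepsilon\in\{\pm1\}^n,\ \prod_i\varepsilon_i=1}\ \prod_i\frac{1+\varepsilon_ix_i}{2}\;A\ =\ \frac12\Big(1+\frac{\operatorname{tr}A}{D}\Big)A .
$$
The same formula holds for the outputs. By Lemma 5, this is a reversible abstraction of $C$.

Now let $U$ be sub-Clifford via $C$. Let $\mathbb E_i$ be the Hilbert–Schmidt projection onto $\iota_i(L(H_i))$, followed by $\iota_i^{-1}$. Define $\mathbb E'_j$ likewise. These maps are surjective and preserve Hermiticity and the unit. They satisfy
$$
\mathrm{Ad}_U\circ\bigotimes_i\mathbb E_i=\Big(\bigotimes_j\mathbb E'_j\Big)\circ\mathrm{Ad}_C.
$$
So they send the doubled read-outs to complete read-outs. They also send the relations (1) for $C$ and $C^\dagger$ to those for $U$ and $U^\dagger$. ∎

### A.4 Physical read-outs

*Proof of Theorem 15.* As in Appendix A.3, (★) holds on each tuple of sectors, now with frames of positive operators.

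If $u\in Z_i$ and $uF=\kappa\hat F$, then $F^2=|\kappa|^2\hat F^2$. Positive square roots are unique, so $\hat F=F$. By Lemma 17, $Z_i=\mathbb T$.

All tails in Proposition 20 are therefore scalars, and every link on $H_i$ is a product of elements of the algebras $M_i\cap N_j$. Links generate $M_i$, which proves the first equation. The second is symmetric.

If the read-outs are complete, the $M_i$ and $N_j$ are the full algebras of the wires. Then each $M_i\cap N_j$ has trivial centre, so it equals $L(W_{ij})$ for some $W_{ij}$, and $U$ is a rewiring. Conversely, a rewiring is reversibly abstracted by placing an informationally complete measurement on each $W_{ij}$. ∎
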